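\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\DeclareMathOperator{\co}{co}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\emptyset}{\varnothing}

\title{A Short Proof of the KKM Principle in Hadamard Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the KKM principle in an arbitrary Hadamard space,
as stated by Kumam and Chaipunya, with no assumption on convex hulls of
finite sets. The proof applies Brouwer's theorem to one explicit self-map of
a cube, whose coordinates are the distances to the given sets divided by the
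largest of them. It requires neither a map from a simplex into the space nor
the classical KKM lemma. The existence theorem for equilibrium problems
follows.
\end{abstract}

\section{Introduction}

Let $K$ be a nonempty set and $F:K\times K\to\R$ a bifunction. The
equilibrium problem of Blum and Oettli \cite{BO} asks for
\[
\text{a point $\bar x\in K$ with $F(\bar x,y)\ge 0$ for all $y\in K$.}
\tag*{$EP(K,F)$}
\]
Its solution set $\mathcal E(K,F)$ is an intersection of sets indexed by
$y\in K$. In linear spaces, the usual tool for showing that this intersection
is nonempty is the lemma of Knaster, Kuratowski and Mazurkiewicz \cite{KKM},
in the form given by Fan \cite{Fan61}.

In Hadamard spaces, Niculescu and Roven\c{t}a \cite{NR} obtained a KKM
principle by assuming that closed convex hulls of finite sets have the fixed
point property. Kimura and Kishi \cite{KK} used it to construct resolvents of
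bifunctions. These hulls can behave badly: Goodwin \cite{Goodwin} and Lytchak
\cite{Lytchak} recently showed that the closed convex hull of three points
need not be compact. The main theorem of Kumam and Chaipunya
\cite[Theorem 3.3]{KC} is that the KKM principle holds with no assumption on
the hulls. A version for $\Delta$-closed sets had been given earlier by
Khatibzadeh and Mohebbi \cite[Lemma 1.8]{KM}.

The proofs known to us first construct a continuous map from a simplex that
sends each face into the corresponding convex hull, and then pull the sets
back and apply the classical KKM lemma. In \cite{KC,KM} the map is built by
repeated coning, following the work of Colao, L\'opez, Marino and
Mart\'{\i}n-M\'arquez \cite{CLMM} on Hadamard manifolds. Its continuity needs
care, because the cone coordinates are singular on faces of the simplex. The
principle also follows from Horvath's theory of contractible sets
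\cite{Horvath}, where the map is built by extension over successive skeleta.
A third possibility is to use weighted barycenters. One then needs their
existence, their continuity in the weights, and the fact that they lie in the
closed convex hull (see \cite{Sturm}).

In this paper we dispense with the simplex. Given points $x_1,\dots,x_m$ and
$t\in[0,1]^m$, travel the fraction $t_1$ of the way to $x_1$, then the
fraction $t_2$ of the way to $x_2$, and so on. The endpoint is continuous in
$t$, being a composition of continuous maps. If some $t_k$ equals $1$, the
starting point is forgotten, and the endpoint lies in the convex hull of those
$x_i$ with $t_i>0$. We force such a coordinate to exist by dividing the
distances to the given sets by their \emph{maximum}. Brouwer's theorem then
finishes the proof.

Each ingredient has a precedent. Compositions of paths parametrized by a cube
are the basis of the $mc$-spaces of Llinares \cite{L98,L02}, which is the
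closest earlier work; there the parameters are obtained from a partition of
unity by dividing by partial sums. Applying Brouwer's theorem to distance
functions, normalized by their sum, is a textbook way to prove the classical
KKM lemma (see \cite[Chapter 9]{Border}). Families of functions with maximum
$1$ are the envelopes of unity of bundle theory, where they are also used to
compose deformations (see \cite[Chapter 3]{Husemoller}). Our contribution is
the proof obtained by combining these devices, which we have not found in the
literature.

Section \ref{sec:prelim} contains the two standard facts that we use. The KKM
principle is proved in Section \ref{sec:KKM} and applied to $EP(K,F)$ in
Section \ref{sec:existence}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Hadamard spaces}

Throughout, $(X,\rho)$ is a Hadamard space. This means that $X$ is a complete
geodesic space in which the distance between two points of a geodesic triangle
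never exceeds the distance between the corresponding points of the Euclidean
triangle with the same side lengths. Geodesics in $X$ are unique (see
\cite[Chapter II.1]{BH}). For $u,p\in X$ and $s\in[0,1]$, we denote by
$(1-s)u\oplus sp$ the point of the geodesic from $u$ to $p$ at distance
$s\rho(u,p)$ from $u$. It equals $u$ when $s=0$ and $p$ when $s=1$.

A set is \emph{convex} if it contains the geodesic between any two of its
points, and $\co(D)$ is the smallest convex set containing $D$. A real
function on a convex set is \emph{quasi-concave} if its superlevel sets are
convex. For nonempty $C\subset X$, the function
$\rho(\cdot,C):=\inf_{c\in C}\rho(\cdot,c)$ is continuous and vanishes exactly
on the closure of $C$.

\begin{lem}\label{lem:cont}
For each $p\in X$, the map $(u,s)\mapsto(1-s)u\oplus sp$ is continuous on
$X\times[0,1]$.
\end{lem}
\begin{proof}
Comparison for the triangle with vertices $p,u,v$ shows that $(1-s)u\oplus sp$
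and $(1-s)v\oplus sp$ are at distance at most $(1-s)\rho(u,v)$. Hence
\[
\rho\bigl((1-s)u\oplus sp,\;(1-s')v\oplus s'p\bigr)
\le\rho(u,v)+|s-s'|\,\rho(v,p).\qedhere
\]
\end{proof}

\subsection{Brouwer's theorem}

The only theorem we quote is the following.

\begin{thm}[\cite{Brouwer}]\label{thm:Brouwer}
Every continuous map $[0,1]^m\to[0,1]^m$ has a fixed point.
\end{thm}

\section{The KKM Principle}\label{sec:KKM}

The next statement is \cite[Theorem 3.3]{KC}, except that $K$ is not required
to be closed.

\begin{thm}[The KKM Principle]\label{thm:KKM}
Let $K\subset X$ be nonempty and convex, and let $G:K\rightrightarrows K$ have
values that are closed in $K$. Assume that
\begin{equation}\label{eqn:KKM}
\co(D)\subset\bigcup_{x\in D}G(x)\quad\text{for every finite set $D\subset K$.}
\end{equation}
Then $\{G(x)\}_{x\in K}$ has the finite intersection property. If in addition
some $G(x_0)$ is compact, then $\bigcap_{x\in K}G(x)\neq\emptyset$.
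\end{thm}

\begin{proof}
Suppose that $G(x_1)\cap\dots\cap G(x_m)=\emptyset$. Each $G(x_i)$ is nonempty,
since it contains $x_i$ by \eqref{eqn:KKM}. For $t\in[0,1]^m$ and
$i=1,\dots,m$, put
\[
z_0(t):=x_1,\qquad
z_i(t):=(1-t_i)z_{i-1}(t)\oplus t_ix_i,\qquad
d_i(t):=\rho\bigl(z_m(t),G(x_i)\bigr).
\]
The functions $d_i$ are continuous by Lemma \ref{lem:cont}. Since
$z_m(t)\in K$, we have $d_i(t)=0$ exactly when $z_m(t)\in G(x_i)$, so the
$d_i$ have no common zero. Theorem \ref{thm:Brouwer} therefore gives
$t\in[0,1]^m$ with
\[
t_i=\frac{d_i(t)}{\max_j d_j(t)}\qquad(i=1,\dots,m).
\]
Let $D:=\{x_i : t_i>0\}$. Then $z_m(t)\notin\bigcup_{x\in D}G(x)$. On the
other hand, $t_k=1$ for some $k$, so $z_k(t)=x_k\in D$. Each later step either
stays in place (if $t_i=0$) or moves along a geodesic towards a point of $D$
(if $t_i>0$). Thus $z_m(t)\in\co(D)$, contradicting \eqref{eqn:KKM}.

If $G(x_0)$ is compact, then the sets $G(x)\cap G(x_0)$ are closed subsets of
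it with the finite intersection property, so they have a common point.
\end{proof}

\begin{rmk}
The usual normalization by $\sum_j d_j(t)$ would fail here. For the standard
basis $x_i=e_i$ of $\R^3$ and $t=(0,\frac12,\frac12)$, the point
$z_3(t)=\frac14e_1+\frac14e_2+\frac12e_3$ is not on the segment from $e_2$ to
$e_3$. Coning corrects this by converting weights $\lambda_i$ with sum $1$
into the steps $\lambda_i/(\lambda_1+\dots+\lambda_i)$. These quotients take
the form $0/0$ on some faces and do not extend continuously to the simplex, so
a further argument is needed for the continuity of the resulting map. In the
proof above, the only denominator never vanishes.
\end{rmk}

\section{Solutions of Equilibrium Problems}\label{sec:existence}

We now recover the existence theorem \cite[Theorem 4.1]{KC}. The deduction is
the standard one, due to Fan \cite{Fan72} and used in \cite{CLMM,KM,KC}.

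\begin{thm}\label{thm:existence}
Let $K\subset X$ be nonempty and convex, and let $F:K\times K\to\R$ satisfy:
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item\label{A1} $F(x,x)\ge0$ for all $x\in K$;
\item\label{A2} $\{y\in K: F(x,y)<0\}$ is convex for all $x\in K$;
\item\label{A3} $F(\cdot,y)$ is upper semicontinuous for all $y\in K$;
\item\label{A4} there are a compact set $L\subset K$ and $y_0\in L$ with
$F(\cdot,y_0)<0$ on $K\setminus L$.
\end{enumerate}
Then $\mathcal E(K,F)$ is nonempty and compact, hence closed. It is convex if
every $F(\cdot,y)$ is quasi-concave.
\end{thm}

\begin{proof}
The sets $G(y):=\{x\in K: F(x,y)\ge0\}$ are closed in $K$ by \ref{A3}, and
their intersection is $\mathcal E(K,F)$. By \ref{A4} we have
$G(y_0)\subset L$, so $G(y_0)$ is compact.

Let $D\subset K$ be finite, and let $z\in K$ lie in no $G(y)$ with $y\in D$.
The set $\{y\in K:F(z,y)<0\}$ contains $D$, is convex by \ref{A2}, and omits
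$z$ by \ref{A1}. Hence $z\notin\co(D)$, which verifies \eqref{eqn:KKM}.

By Theorem \ref{thm:KKM}, $\mathcal E(K,F)$ is nonempty. It is a closed subset
of $G(y_0)$, and so is compact. Under quasi-concavity each $G(y)$ is convex,
and so is their intersection.
\end{proof}

\begin{cor}\label{cor:compact}
If $K$ is nonempty, compact and convex, then the conclusions of
Theorem \ref{thm:existence} hold under \ref{A1}--\ref{A3} alone.
\end{cor}
\begin{proof}
Condition \ref{A4} holds with $L=K$ and any $y_0\in K$.
\end{proof}

\section*{Conclusion and Remarks}

The KKM principle in Hadamard spaces follows from Lemma \ref{lem:cont} and one
application of Brouwer's theorem on a cube. Completeness was never used, and
curvature entered only through that lemma. The same proof therefore works in
every uniquely geodesic space for which the conclusion of Lemma \ref{lem:cont}
holds, and in particular in every Busemann space. The later sections of
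\cite{KC}, on resolvents and proximal algorithms, depend on the KKM principle
only through its statement, and we have not revisited them.

Any proof of Theorem \ref{thm:KKM} must contain or quote a result as strong as
Brouwer's. Indeed, given a continuous $f:[0,1]^m\to[0,1]^m$, apply
Corollary \ref{cor:compact} in $\R^m$ to $K=[0,1]^m$ and
$F(x,y):=\langle x-f(x),y-x\rangle$. A solution $\bar x$ satisfies
$0\le F(\bar x,f(\bar x))=-\|\bar x-f(\bar x)\|^2$, so it is a fixed point
of $f$.

\end{document}
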